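# Efficient causal learning without faithfulness takes exactly four auxiliary environments

Claude

*Autonomous unpublished manuscript*

**Abstract.** Montagna and Locatello recover the causal order of an acyclic, invertible structural causal model from two auxiliary environments, by deleting one sink at a time. Their guarantee assumes faithfulness for certain score ratios. We determine the price of dropping this assumption. With at most three auxiliary environments, no polynomial-time algorithm can guarantee to orient a fraction $1/2+\varepsilon$ of the edges correctly, unless NP = RP. This holds even when the densities are known exactly and the graph is identifiable. With two, it holds for Gaussian noise and for distributions that are faithful in the ordinary sense. With four auxiliary environments that shift each source in linearly independent ways, their sink test is correct for every mechanism.

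## 1 Introduction

The direction of causality cannot in general be read from one distribution, but it can often be read from several that share their mechanisms (Peters et al., 2016). Montagna and Locatello (2026), henceforth ML, prove that two auxiliary environments suffice for acyclic, invertible structural causal models (SCMs) of any size. Their proof is an algorithm, called MCD. It finds a sink by testing whether a ratio of score differences is independent of the other variables, deletes that sink, and repeats.

A sink always passes this test. To conclude that nothing else passes, ML assume faithfulness for an enlarged system that includes the score ratios. We call this *ratio faithfulness*. Some restriction is needed, since some models are not identifiable. The best possible improvement would be an efficient algorithm that succeeds whenever the graph is identifiable.

We show that this improvement is impossible unless NP = RP, and we find the number of environments at which the obstruction disappears. A node that is not a sink can admit an invariant mechanism in terms of all the other nodes. Deleting it is a mistake that may come to light only much later, and such choices can encode satisfiability.

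### 1.1 Summary of contributions

> **Theorem 1 (Informal, two environments).** Replace ratio faithfulness by ordinary faithfulness and a promise that the graph is identifiable. Then beating a random order is NP-hard under randomized reductions, even with Gaussian noise.

> **Theorem 2 (Informal, three environments).** Beating a random order remains hard for identifiable analytic models in which every source shifts in three linearly independent ways.

> **Theorem 3 (Informal, four environments).** If every source shifts in four linearly independent ways, sink peeling is correct for all mechanisms, with no faithfulness assumption.

The constructions also show that equivalence classes can encode the solutions of any Boolean formula, and that identifiable counterfactuals can be intractable.

## 2 Preliminaries

A *model* on $d$ nodes with $k$ auxiliary environments consists of:

- an order of the nodes;
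- for each node $i$, a smooth source map $s_i(x)$ that depends only on $x_i$ and earlier coordinates, and is a diffeomorphism of $\mathbb R$ in $x_i$;
- smooth positive source densities $p_i^e$ on $\mathbb R$, for $e=0,\dots,k$.

In environment $e$ we observe $X=f(S)$, where $f$ is the inverse of $(s_1,\dots,s_d)$ and $S\sim\prod_i p_i^e$. The *invariance principle* is that $f$ does not depend on $e$. The graph has an edge $j\to i$ when $j\ne i$ and $\partial_{x_j}s_i\not\equiv0$.

A model, or its order, is *compatible* with $k+1$ distributions if it generates them. The graph is *identifiable* if all compatible models have the same graph.

**Score differences.** For a set $A$ of nodes with marginal densities $p_A^e$, put
$$L_A=(\log p_A^e-\log p_A^0)_{e=1}^k .$$
Let $\Delta_i=\partial_{x_i}L_{[d]}\in\mathbb R^k$ and $U_i=\Delta_i/\|\Delta_i\|$, with $U_i=0$ where $\Delta_i=0$. For $k=2$, the sink test of MCD asks whether $U_i$ is independent of $X_{-i}$.

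**Accuracy.** As in ML's experiments, $D_{\rm top}$ is the fraction of true edges that point backwards in an estimated order (Rolland et al., 2022). A random order has expected $D_{\rm top}=1/2$.

### 2.1 Removable nodes and population algorithms

**Definition 1.** A node $i\in A$ is *removable from* $A$ if there is a smooth function $v(x_A)$, a diffeomorphism of $\mathbb R$ in $x_i$, such that $v(X_A)$ is independent of $X_{A\setminus i}$ in every environment. A set is *reachable* if it arises from $[d]$ by successively deleting removable nodes.

**Definition 2.** A *population algorithm* is a randomized algorithm that receives closed-form expressions for the $k+1$ densities, up to normalization. These are circuits using arithmetic, $\exp$, $\log$ and branching on signs. At unit cost, it may ask whether a node is removable from any set that it has reached through earlier positive answers.

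It *beats chance* on a class of identifiable models if, for some fixed $\varepsilon>0$ and every model in the class, it returns an order with $D_{\rm top}\le 1/2-\varepsilon$ with probability at least $2/3$.

> **Problem definition.** Without ratio faithfulness, how many auxiliary environments does a polynomial-time population algorithm need to find an identifiable causal order?

## 3 Theory of tractability of bijective causal models

To count environments meaningfully, we require each one to tell us something new about each source.

**Assumption 1 ($k$-variability).** For each $i$, the $k$ coordinates of
$$G_i(s)=\big((\log p_i^e-\log p_i^0)'(s)\big)_{e=1}^k$$
are linearly independent on every open interval.

**Comparison with assumptions in the literature.** Assumption 1 concerns one source at a time and does not involve the mechanisms. For analytic densities it is ordinary linear independence. For example, a standard Cauchy source translated to five distinct locations is 4-variable, because its five scores have distinct poles.

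ML's *sufficient variability*, for $k=2$, has two parts:

1. The second coordinate of each $\Delta_i$ is almost surely nonzero.
2. For every non-sink $i$ there is $j\neq i$ such that $\Delta_i$ and $\partial_{s_j}\Delta_i$ are non-collinear on a set of positive measure.

Our first lower bound satisfies both notions of variability.

### 3.1 Two auxiliary environments

**Example 1.** In environment $e$, let $Z,\xi_1,\xi_2,\xi_3$ be independent $\mathcal N(\mu_e,\sigma_e^2)$ variables, with $\mu_0=0$ and $\mu_1=1$. Let $t=t(Z)\ge0$ be small and nonconstant, and set
$$
\begin{pmatrix}X_a\\X_r\\X_b\end{pmatrix}=
\begin{pmatrix}1&0&0\\ t&1+t&0\\ -t&t+t^2&1+t\end{pmatrix}\xi. \tag{1}
$$
Given $Z$, this model is linear and Gaussian, so Gram–Schmidt gives independent residuals in any order. These residuals are valid sources only if their means do not depend on $Z$.

Let $Q_A$ be the squared length of the projection of $\mathbf 1=(1,1,1)$ onto the span of the rows in $A$. The normalized residual of $i$ given $A$ has squared mean $\mu_e^2(Q_{A\cup i}-Q_A)$.

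Row $b$ has both sum and length equal to $1+t+t^2$. So does the vector $(1+t,-t,t+t^2)$, which is orthogonal to rows $r$ and $b$. It follows that $Q_A=|A|$, with two exceptions:
$$Q_{\{r\}}=\frac{(1+2t)^2}{t^2+(1+t)^2},\qquad Q_{\{a,b\}}=1+\frac{(1+t)^2}{1+t^2}. \tag{2}$$
The compatible orders starting with $Z$ are therefore $(Z,a,r,b)$ and $(Z,b,r,a)$. The data say that $r$ lies between $a$ and $b$. Different ranges of $Z$ can impose different constraints on the same variables.

**Theorem 1 (Formal).** *Unless NP = RP, no polynomial-time population algorithm beats chance on the identifiable models with $k=2$ that have all of the following properties:*

1. *Every source is $\mathcal N(0,1)$, $\mathcal N(1,1)$ and $\mathcal N(0,2)$ in environments $0$, $1$ and $2$, respectively.*
2. *Both 2-variability and ML's sufficient variability hold.*
3. *The graph is complete, and the base distribution is faithful to it.*

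*The hard instances remain identifiable and hard when environment 2 is discarded.*

**Corollary 1 (Equivalence classes).** *From a Boolean formula of size $n$, one can construct in polynomial time three densities on $O(n)$ nodes whose compatible graphs are in bijection with its satisfying assignments. In particular, deciding whether given densities obey the invariance principle is NP-hard.*

The proofs are in Appendix C.2.

### 3.2 Three auxiliary environments

Gaussian sources are at most 2-variable, so one might hope that richer noise removes the difficulty. A different construction shows that a third independent shift does not.

**Theorem 2 (Formal).** *Unless NP = RP, no polynomial-time population algorithm beats chance on the identifiable, 3-variable models with real-analytic mechanisms and source densities.*

**Corollary 2 (Counterfactuals).** *Unless NP = RP, no polynomial-time population algorithm answers the following question with probability $2/3$ on this class: given nodes $r$ and $b$, would setting $X_r=1$ have changed $X_b$ for the unit observed at $x=0$?*

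The proofs are in Appendix C.3.

### 3.3 Four auxiliary environments

**Theorem 3 (Formal).** *In a 4-variable model, the following are equivalent:*

- *(a) $i$ is a sink;*
- *(b) $i$ is removable from $[d]$;*
- *(c) $U_i$ is independent of $X_{-i}$ in the base environment.*

*Consequently, at most $d^2$ tests of either kind find a causal order. The graph is identifiable among all models, and so are the sources, up to reparametrizing each one.*

The proof is in Appendix C.4.

> **Discussion.** Under $k$-variability, four is the least $k$ that permits efficient recovery of every identifiable causal order, unless NP = RP. Below four, the accuracy bound is also tight, since a random order attains $1/2$ in expectation.

## 4 Consequences for the MCD algorithm

**Peeling can fail on five nodes.** Take the construction of Appendix C.2 with one variable and the equation $y_1=1$. Its only compatible order is $(Z,F_1,M,M',T_1)$. Yet $F_1$, which has three children, is removable and so passes MCD's test. Once it is deleted, no node is removable. This is consistent with ML's theorem, because ratio faithfulness fails.

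**Extra environments should be kept separate.** MCD merges its auxiliary environments into two groups. Theorem 3 suggests normalizing the vector of four score differences instead. Under 4-variability, the resulting test is correct at the population level for every mechanism.

## 5 Conclusion

Ratio faithfulness has two roles in ML's result: it makes the graph identifiable, and it makes the graph easy to find. Assuming identifiability outright does not replace the second role, even together with ordinary faithfulness. Two further independent shifts replace both roles, and one further shift does not.

## A Limitations

The lower bounds are worst-case statements. Their instances coordinate the shifts of different sources, so they say nothing about typical models. Theorem 3 is a population result and gives no sample complexity. It does not apply to Gaussian sources, for which the proof of Theorem 1 allows arbitrarily many further environments. We report no experiments.

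## B Related works

**Invariant mechanisms.** Rothenhäusler et al. (2015) treat linear models, Montagna (2026) treats nonlinear models with Gaussian noise, and ML treat general noise. Each avoids a search over orders under a nondegeneracy condition.

**Computational hardness.** The closest lower bound is that of Gu et al. (2025). They prove that finding an invariant linear predictor is NP-hard, and use the Valiant–Vazirani theorem to cover the identifiable case, as we do. In their problem only the target's equation must be invariant, and the covariates may change arbitrarily. Here every mechanism is invariant, the sources are independent in every environment, and hardness ends at an exact number of environments. Chickering et al. (2004) prove hardness for a different task, finding a smallest network that represents one distribution. Betweenness is a classical hard ordering constraint (Opatrny, 1979), and our padding step follows the idea of witness inapproximability (Feige et al., 2000).

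**Maps that preserve independence.** A weighted two-variable version of the involution in Appendix C.3 is known to preserve independence of generalized inverse Gaussian variables (Croydon and Sasada, 2020; Letac and Wesołowski, 2024; Sasada and Uozumi, 2024). Gyotoku (2026) uses Bol's theorem to show that a nonsingular analytic planar map preserves independence for at most a three-parameter family. This anticipates the number four for identifiability on two nodes. Theorem 3 concerns the weaker test (c), smooth models and any dimension. Its proof is in the spirit of the classical trisecant lemma.

## C Proof of theoretical results

### C.1 Two preliminary lemmas

The uniqueness in the first lemma is known (Nasr-Esfahany et al., 2023; ML, proof of Theorem 2).

**Lemma 1.** *Suppose that $X_A$ has smooth positive densities and that $i$ is removable from $A$, with witness $v$.*

- *(a) $X_{A\setminus i}$ has smooth positive densities, and $L_A=L_{A\setminus i}+\delta(v)$ for a smooth function $\delta$. The witness $v$ is a reparametrization of the base conditional distribution function $F^0(x_i\mid x_{A\setminus i})$.*
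- *(b) Given two values $w,w'$ of $x_{A\setminus i}$, define the increasing diffeomorphism $\phi$ by $F^0(\phi(t)\mid w')=F^0(t\mid w)$. Then $L_A(t,w)-L_A(\phi(t),w')$ is constant in $t$.*

*Moreover, an order is compatible exactly when each node is removable from the prefix ending at that node. The order then determines each source map up to reparametrization, and hence determines the graph.*

*Proof.* The pair $(X_{A\setminus i},v)$ has a smooth positive density. By independence and continuity, it is a product of smooth positive densities. Thus
$$p_A^e=p_{A\setminus i}^e\,q^e(v)\,|\partial_{x_i}v|. \tag{3}$$
The derivative has constant sign, which we may take to be positive. Then $F^0(x_i\mid x_{A\setminus i})=\int_{-\infty}^{v}q^0$. Taking log-ratios in (3) proves (a). Part (b) follows because $v(t,w)=v(\phi(t),w')$.

The source maps of a compatible model are witnesses along its order. Conversely, witnesses along an order define a compatible model, by iterating (3). ∎

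We use the following form of the theorem of Valiant and Vazirani (1986). If a randomized polynomial-time algorithm finds, with probability at least $1/2$, the satisfying assignment of each CNF formula that has exactly one, then NP = RP.

**Lemma 2.** *Consider a class of identifiable models. Suppose that for each fixed $\varepsilon>0$ there is a polynomial-time construction with the following input and output. The input is an index $j$ and a CNF formula with a unique satisfying assignment $y$. The output consists of:*

- *the densities of a model in the class;*
- *a polynomial-time procedure answering removability queries on reachable sets;*
- *a set $\mathcal P$ of ordered pairs, which are all edges if $y_j=1$ and all reversed edges if $y_j=0$, and which account for more than a fraction $1-2\varepsilon$ of the edges.*

*Then no polynomial-time population algorithm beats chance on the class, unless NP = RP.*

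*Proof.* An order with $D_{\rm top}\le1/2-\varepsilon$ errs on fewer than half of the pairs in $\mathcal P$. A majority vote therefore gives $y_j$. Simulate the algorithm and its queries, repeat to reduce the error probability, and do this for every $j$. This finds $y$. ∎

### C.2 Proof of Theorem 1 and Corollary 1

**The distributions.** The nodes are $Z$ and a set $N$. In environment $e$, let $Z$ and $(\xi_i)_{i\in N}$ be independent $\mathcal N(\mu_e,\sigma_e^2)$ variables, with $(\mu_e,\sigma_e^2)=(0,1),(1,1),(0,2)$. Put $X_N=W(Z)\xi$, with $W$ defined next.

A *gadget* is a matrix depending on $t\in[0,1/10]$ that equals the identity outside a small block. We use three kinds.

- **Betweenness** on $(a,r,b)$: the matrix in (1).
- **Precedence** on $(M,M')$: the rows $(1,0)$ and $(t,1)$.
- **Exactly-one** on $M$, $M'$ and a set $C$ of at most three other nodes. Only rows $M$ and $M'$ differ from the identity. They are
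$$\alpha\mathbf e_M+\beta\mathbf e_{M'}+\gamma\sum_{l\in C}\mathbf e_l
\quad\text{and}\quad
\gamma\mathbf e_M+\alpha\mathbf e_{M'}+\beta\sum_{l\in C}\mathbf e_l,$$
where $(\alpha,\beta,\gamma)=(1+t,-t,t+t^2)/(1+t+t^2)$.

Note that
$$\alpha+\beta+\gamma=\alpha^2+\beta^2+\gamma^2=1,\qquad \alpha\beta+\beta\gamma+\gamma\alpha=0. \tag{4}$$
Each gadget equals $I$ at $t=0$. It differs from $I$ in at most ten entries, each by at most $0.11$. So it is invertible and has operator norm less than 2.

Given a list of gadgets, divide $[0,1]$ into equal intervals, one for each. Let $t(z)\le1/10$ be a closed-form smooth function that is positive inside each interval and vanishes to infinite order at its endpoints. On each interval, $W(z)$ is the corresponding gadget at $t(z)$.

Put $W(z)=I$ for $z\le0$ and $W(z)=\rho(z)I$ for $z\ge1$. Here $\rho$ is a closed-form smooth step that equals 1 on $(-\infty,1]$, equals 2 on $[2,\infty)$, and has $\rho'>0$ in between.

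Define $Q_A(z)$ from the rows of $W(z)$ as in Example 1. Call $A\subseteq N$ *balanced* if $Q_A(z)=|A|$ for all $z$. The set $N$ is balanced. Balance can be checked gadget by gadget, using a fixed finite table.

**Lemma 3.** *Let $A\subseteq N$ be nonempty and balanced. A node $i\in A$ is removable from $A\cup\{Z\}$ exactly when $A\setminus i$ is balanced. The node $Z$ is not removable.*

*Proof.* Let $u(z)$ be the normalized component of row $i$ orthogonal to the rows in $A\setminus i$. Then $v=\langle u(z),\xi\rangle$ is a linear function of $x_A$, increasing in $x_i$, with coefficients smooth in $z$. Given $Z=z$ and $X_{A\setminus i}$, its law is
$$\mathcal N\big(\mu_e\langle u(z),\mathbf 1\rangle,\ \sigma_e^2\big).$$
The base conditional distribution function of $X_i$ is thus $\Phi(v)$, where $\Phi$ is the standard normal distribution function. By Lemma 1(a), $i$ is removable exactly when $\langle u(z),\mathbf 1\rangle$ is constant. This function is continuous, equals 1 for $z\le0$, and has square $Q_A-Q_{A\setminus i}$. This proves the first claim.

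Suppose that $Z$ is removable. Apply Lemma 1(b) to the values $x$ and $0$ of $X_A$, where $\sum_jx_j\neq0$. Up to a constant, the first coordinate of $L_{A\cup\{Z\}}$ is $z+\sum_jx_j$ for $z\le0$, and $z+\frac12\sum_jx_j$ for $z\ge2$.

It follows that $\phi(z)=z+c$ near $-\infty$. There, both conditional distribution functions of $Z$ are constant multiples of $\Phi$. So $\Phi(z+c)/\Phi(z)$ is constant, which forces $c=0$. The constant in Lemma 1(b) therefore has first coordinate $\sum_jx_j$. The same argument near $+\infty$, with survival functions, gives $\frac12\sum_jx_j$. This is a contradiction. ∎

Hence the compatible orders consist of $Z$ followed by an order of $N$ whose prefixes are all balanced. Removability queries take polynomial time. The proof also shows that every compatible model has $\mathcal N(\mu_e,\sigma_e^2)$ sources after reparametrization, and that discarding environment 2 changes none of this.

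**Encoding a formula.** Write the formula using AND gates and negations. For a gate $w=u\wedge v$ with input literals $u,v$, introduce new Boolean variables $w,p,q,o$ and the integer equations
$$w+p+\bar u=1,\qquad w+q+\bar v=1,\qquad p+q+o=1.$$
For each $(u,v)$ these have exactly one solution, and it has $w=uv$. Add an equation setting the output literal to 1. We obtain a system in variables $y_1,\dots,y_n$ whose solutions correspond bijectively to the satisfying assignments. Each equation says that exactly one of at most three literals is true.

Let $N=\{M,M',T_1,F_1,\dots,T_n,F_n\}$, where $T_i$ represents $y_i$ and $F_i$ represents $\bar y_i$. Use the following gadgets:

1. precedence on $(M,M')$;
2. betweenness on $(T_i,r,F_i)$, for every $i$ and every $r\in\{M,M'\}\cup\{T_j,F_j:j<i\}$;
3. exactly-one for each equation, with $C$ its set of literal nodes.

The precedence gadget unbalances only $\{M'\}$, so it forces $M$ before $M'$. By (2), a betweenness gadget forces $r$ between $T_i$ and $F_i$. The first two families therefore allow exactly $2^n$ orders: $M,M'$ are in the center, and the pairs $\{T_i,F_i\}$ are nested around them. Read such an order as an assignment by declaring true the literals after $M'$.

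Consider an exactly-one gadget. Prefixes ending before $M$ are balanced for it. Suppose that the prefix $A$ ending at $M$ omits $h$ nodes of $C$, so that $h$ of the literals are true. Projecting away the rows in $C\cap A$ and using (4) gives
$$Q_A-|A|=\frac{(\alpha+\beta+h\gamma)^2}{\alpha^2+\beta^2+h\gamma^2}-1
=\frac{(h-1)\gamma\,(2+(h-2)\gamma)}{1+(h-1)\gamma^2}.$$
For $t>0$, this vanishes exactly when $h=1$.

If $h=1$, each later prefix contains $M,M'$ and omits at most one node of $C$. If it omits none, it contains the whole block and is balanced. If it omits one, the projected rows of $M$ and $M'$ are $(\alpha,\beta,\gamma)$ and $(\gamma,\alpha,\beta)$. By (4) these are orthonormal and each sums to 1, so the prefix is again balanced.

Thus the compatible orders correspond bijectively to the satisfying assignments.

**Faithfulness.** We show that in the base environment no two nodes are conditionally independent given any set of other nodes. Let $i,j\in N$ be distinct, and let $J\subseteq N$ exclude the nodes being compared.

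- *$X_i$ and $X_j$ given $(X_J,Z)$.* Some betweenness or precedence gadget contains both $i$ and $j$. On its interval, their conditional covariance is $\pm t+O(t^2)$. This is nonzero for small $t>0$.
- *$X_i$ and $Z$ given $X_J$.* The variance of $X_i$ given $(X_J,Z)$ is 1 for $Z\le0$ and 4 for $Z\ge2$.
- *$X_i$ and $X_j$ given $X_J$.* Given $Z=z$, the covariance of $X_{J\cup j}$ is strictly below $4I$ for $z<2$ and equals $4I$ otherwise. Its determinant is bounded away from zero. So the ratio of this conditional density to that of $\mathcal N(0,4I)$ is bounded, and for $z<2$ it tends to zero as $x_j\to\infty$. By dominated convergence, $\Pr(Z\ge2\mid x_J,x_j)\to1$, and the conditional law of $X_i$ tends to $\mathcal N(0,4)$. Conditional independence would give $X_i\sim\mathcal N(0,4)$, but $\operatorname{Var}X_i<4$.

Every compatible graph is therefore complete, and the base distribution is faithful to it. A complete acyclic graph has one order, so Corollary 1 follows.

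**Variability.** Each source has $G_i(s)=(1,s/2)$, so it is 2-variable. For ML's condition, write the sources of a compatible model as $z$ and $s=B(z)x_N$. For $i\in N$,
$$\Delta_i=\Big(\sum_jB_{ji},\ \tfrac12\sum_jB_{ji}s_j\Big).$$
The second coordinate is almost surely nonzero because $B_{ii}\neq0$. The second coordinate of $\Delta_Z$ is $z/2$ plus a quadratic form in $s$, so it is also almost surely nonzero.

Let $i\in N$ be a non-sink. Let $z_0\ge0$ be the infimum of the $z$ at which column $i$ of $B$ has a nonzero off-diagonal entry. At $z_0$, the column sum is $B_{ii}\ne0$. So on some nearby interval, both the column sum and some $B_{ji}$ with $j\ne i$ are nonzero. There, $\partial_{s_j}\Delta_i=(0,B_{ji}/2)$ is not collinear with $\Delta_i$.

For the node $Z$, take $1<z<2$ and put $\lambda=\rho'/\rho>0$. Then
$$\Delta_Z=\Big(1-\lambda\sum_js_j,\ \tfrac12\big(z-\lambda\|s\|^2\big)\Big).$$
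At $s=0$ this vector is $(1,z/2)$, and its derivative in $s_j$ is $(-\lambda,0)$. The two are non-collinear on a neighborhood.

**Padding.** Suppose that the formula has a unique satisfying assignment. Append $m$ new variables $y_i$ with the highest indices, each with the equation $y_i+\bar y_j=1$. The solution is still unique, so the graph is identifiable.

Every edge within $N$ that touches a new node has a direction determined by $y_j$, and the two values of $y_j$ give opposite directions. There are at least $m^2$ such edges and $O(n^2+m)$ others. For polynomially large $m$, Lemma 2 applies. ∎

### C.3 Proof of Theorem 2 and Corollary 2

**The sources.** For $\kappa\ne0$, a source of *type* $\kappa$ has densities proportional to
$$\exp\big(-a_e\exp(s)-b_e\exp(-s)+c_e\kappa s\big),$$
where $(a_e,b_e,c_e)=(1,1,0),(2,1,0),(1,2,0),(1,1,1)$ for $e=0,1,2,3$. It has $G(s)=(-\exp(s),\exp(-s),\kappa)$, so it is 3-variable.

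**Switches.** For $m\geq1$, take independent sources $s_0,\dots,s_{m+1}$ of types $\kappa_0=\dots=\kappa_m=1$ and $\kappa_{m+1}=-(m+1)$. Put
$$E_\pm=\sum_j\exp(\pm s_j),\qquad \chi(s)=\log(E_+/E_-),\qquad s_j'=\chi(s)-s_j .$$
The map $s\mapsto s'$ preserves $E_+$ and $E_-$, and hence is an involution. Its Jacobian matrix is $\mathbf 1\nabla\chi^{\top}-I$, whose determinant is $\pm1$ because $\sum_j\partial_j\chi=2$. The types sum to zero, so $\sum_j\kappa_js_j=-\sum_j\kappa_js_j'$. The variables $s_j'$ are therefore independent sources of types $-\kappa_j$.

A *switch* has two *ends* $a,b$ and $m$ *middles* $r_1,\dots,r_m$, with values
$$
\begin{aligned}
Y_a&=s_0=\chi(s')-s_0',\\
Y_{r_j}&=s_j-s_0=s_0'-s_j',\\
Y_b&=\chi(s)-s_0=s_0'.
\end{aligned}\tag{5}
$$
The function $\chi$ is an increasing diffeomorphism of $\mathbb R$ in each argument. So (5) gives two analytic models for the same distributions. One has order ($a$, middles, $b$) and sources $s$. The other has order ($b$, middles, $a$) and sources $s'$. We call these the two *orientations*. In each, the middles may come in any order.

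A subset of a switch is *admissible* if it is empty, is the whole switch, or consists of one end and any set of middles.

**Lemma 4.** *From a whole switch, exactly the ends are removable. From one end together with a nonempty set $J$ of middles, exactly the middles are removable.*

*Proof.* The positive claims follow from (5). For the negative claims, Lemma 1(b) says that the curves traced by $L$ as a removable coordinate varies are translates of one another. We use the first two coordinates of $-L$ and drop additive constants.

In the whole switch these coordinates are $(E_+,E_-)$, and $E_+/E_-=\exp(y_a+y_b)$. As a middle $y_r$ varies, the curve stays in a line whose slope depends on $y_a+y_b$. It is nonconstant because $E_+\ge\exp(y_a+y_r)$. Such curves with different slopes are not translates.

On $\{a\}\cup J$ the coordinates are $(c_+\exp(y_a),\,c_-\exp(-y_a))$, where $c_\pm=1+\sum_{r\in J}\exp(\pm y_r)$. As $y_a$ varies, they trace the positive branch of the hyperbola with product $c_+c_-$. A translation between two such branches must be zero, since both coordinates have infimum zero. But $c_+c_-$ varies with $y_J$. For the end $b$, exchange $c_+$ and $c_-$. ∎

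**Links.** Take independent switches and a set of *links* $p\to j$ joining nodes of different switches. We require that no node is both a head and a tail of links, and that the heads of any one tail lie in distinct switches. The observed variables are
$$X_j=Y_j-\sum_{p\to j}g(X_p),\qquad g(t)=\log(1+1/\cosh t).$$
Their densities have closed form, since recovering $\exp(s_{m+1})$ from (5) means solving a quadratic equation.

Call a set $A$ *closed* if it meets each switch in an admissible set and contains the tail of every link whose head it contains.

**Lemma 5.** *A node $i$ is removable from a closed set $A$ exactly when it has no link into $A$ and is removable from the part of its own switch that lies in $A$. In particular, every reachable set is closed.*

*Proof.* Since $A$ is closed, $x_A\mapsto y_A$ is a diffeomorphism.

Suppose that $i$ has no link into $A$. Then $x_{A\setminus i}$ and $y_{A\setminus i}$ determine each other, and $y_i-x_i$ is a function of them. So removability is the same for $X$ and for $Y$. By independence of the switches and Lemma 1(a), it is the same as removability within the switch of $i$.

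Now suppose that there is a link $i\to j$ with $j\in A$. Up to a constant, the sum of the first two coordinates of $-L_A$ is $\sum_Bh_B(y_B)$. Here $B$ ranges over the parts of switches in $A$, and $h_B$ is the sum of $2\cosh s$ over the sources of $B$. We need two facts about $h_B$.

- It is semialgebraic in the exponentials of its arguments. Indeed, (5) is a rational bijection in exponential coordinates.
- It satisfies $h_B\ge\exp(|y_l|/3)$ for each $l\in B$. Indeed, $|\chi(s)|\le2\|s\|_\infty$, so $|y_l|$ is at most three times the largest absolute value of a source of $B$.

Fix $x_{A\setminus i}$ and let $\psi(t)$ be the value of $\sum_Bh_B$ at $x_i=t$. Define
$$\operatorname{peak}(\psi)=\sup_{t_1<t_2<t_3}\big[\psi(t_2)-\max\{\psi(t_1),\psi(t_3)\}\big].$$
The function $\psi$ is continuous, positive and semialgebraic in $\exp t$. It tends to $+\infty$ at both ends, because the tail $i$ has $y_i=x_i$. Semialgebraic functions of one variable are piecewise monotone with finitely many pieces. So $\psi$ decreases on some $(-\infty,-T]$ and increases on $[T,\infty)$. A positive bracket requires $|t_2|\le T$, and hence $\operatorname{peak}(\psi)$ is finite.

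If $i$ were removable, Lemma 1(b) would make this finite value independent of $x_j$. By our requirements on links, $x_j$ enters only through $y_j$, and $x_i$ enters the switch of $j$ only through $y_j$. With the other coordinates fixed, we can therefore write
$$\psi(t)=\psi_0(t)+\eta(x_j+g(t)),$$
where $\psi_0$ does not depend on $x_j$ and $\eta$ grows at least exponentially.

Taking $(t_1,t_2,t_3)=(-1,0,1)$ shows that $\eta(x_j+g(0))-\eta(x_j+g(1))$ would be bounded above. Since $g(0)>g(1)$, the function $\eta$ would grow at most linearly along an arithmetic progression. This is a contradiction. ∎

By Lemmas 4 and 5, removability queries take polynomial time. The compatible orders are exactly those that give each switch one of its two orientations and respect every link.

Represent an orientation by arcs from the first end to each middle, and from each middle to the last end. A choice of orientations occurs in a compatible order exactly when these arcs and the links form an acyclic digraph. All orders with the same orientations have the same source maps, namely those given by (5). They therefore share one graph, and the model is analytic and 3-variable.

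**Encoding a formula.** Take a CNF formula in which each clause has at least two occurrences of literals, repeating a literal if necessary. Write $B^0,B^1$ for the ends of a switch $B$, and $B^*$ for a distinguished middle. For now, each switch has one middle.

1. For each variable, create a switch $V$. It has *value* $c$ when oriented $V^c\to V^*\to V^{1-c}$.
2. For each occurrence of that variable, create a *copy* switch $H$. It has value $c$ when oriented $H^{1-c}\to H^*\to H^c$. Add the links
$$V^*\to H^*,\qquad H^0\to V^1,\qquad H^1\to V^0.$$
3. For a clause with copies $H_1,\dots,H_q$, let $c_l$ be the value that falsifies the $l$-th literal. Add the links $H_l^{c_l}\to H_{l+1}^*$, with indices modulo $q$.

The tails are the nodes $V^*,H^0,H^1$ and the heads are the nodes $H^*,V^0,V^1$. Both requirements on links hold.

If a copy has value $c$ and its variable has value $1-c$, there is a cycle
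$$V^*\to H^*\to H^c\to V^{1-c}\to V^*.$$
If the copies of a clause all have their falsifying values, the links of that clause also close a cycle.

Conversely, suppose that all values agree with a satisfying assignment. We delete nodes that cannot lie on a cycle. For each variable with value $c$, the first ends $H^{1-c}$ of its copies have no incoming arcs. After their deletion, the same is true of $V^c$, and then of $V^*$. The node $V^{1-c}$ has no outgoing arcs. A cycle among the remaining nodes must go around one clause, with each $H_l^{c_l}$ a last end. That clause would be false, so there is no cycle.

Thus the acyclic choices of orientations correspond bijectively to the satisfying assignments. If there is exactly one, the graph is identifiable.

**Padding.** Add one further copy $H$ of the variable $y_j$, with $m$ middles and only the three links of step 2. The preceding argument is unchanged. Put $c=y_j$, and let $r\neq H^*$ be a middle of $H$.

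By (5), the source of $r$ is $x_{H^{1-c}}\pm x_r$, and the mechanism of $H^c$ is strictly monotone in $x_r$. No other source involves $x_r$. So the edges at $r$ are exactly
$$H^{1-c}\to r\to H^c.$$
This gives $2(m-1)$ edges whose directions are determined by $y_j$. The other edges lie among a set of nodes whose size is linear in the formula and independent of $m$. For polynomially large $m$, Lemma 2 proves Theorem 2.

For Corollary 2, intervene on such a middle $r$. If $y_j=1$, then $H^1$ is the only child of $r$. Its other parents are unchanged, so its value changes. If $y_j=0$, then $H^1$ is a parent of $r$ and its value does not change. The answer reveals $y_j$, and we conclude as in Lemma 2. ∎

### C.4 Proof of Theorem 3

If $i$ is a sink, then $s_i$ witnesses removability, so (a) implies (b). Under (b), Lemma 1(a) gives $\Delta_i=\delta'(v)\,\partial_{x_i}v$, where the scalar factor has constant sign. Thus $U_i$ is a function of $v$, which gives (c). These two implications hold for every $k$.

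Suppose now that $i$ has a child. We show that (c) fails. Number the nodes in causal order, and for $j\ge i$ put
$$P_j=\sum_{l=i}^{j}G_l(s_l)\,\partial_{x_i}s_l\in\mathbb R^4 .$$
This depends only on $x_1,\dots,x_j$, or equivalently only on $s_1,\dots,s_j$.

**Step 1: $P_j$ maps no nonempty open set into a line through the origin.** For $j=i$, this follows from variability and $\partial_{x_i}s_i\ne0$.

Let $j>i$, and suppose that $P_j$ maps an open set $O$ into a line $\mathbb Rc$. By induction, $\partial_{x_i}s_j$ is nonzero at some point of $O$. Vary $x_j$ alone near that point. The vector $P_{j-1}$ stays fixed, so $G_j$ maps an interval into $\operatorname{span}(c,P_{j-1})$. This contradicts variability.

**Step 2: the differential of $U_i$ has rank at least two somewhere.** Let $a$ be the last child of $i$. Write
$$\Delta_i=P+w\,G(s_a),\qquad P=P_{a-1},\quad w=\partial_{x_i}s_a,\quad G=G_a .$$
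Work in source coordinates, on an open box where $w\ne0$.

At some point of this box, $P$ and $\partial_{s_l}P$ are linearly independent for some $l<a$. Otherwise $P/\|P\|$ would be constant on a ball where $P\ne0$, contrary to Step 1. These two vectors do not change when $s_a$ varies.

Let $\Pi:\mathbb R^4\to\mathbb R^2$ be a linear map whose kernel is their span. By 4-variability, $\Pi G$ maps no interval into a line through the origin. So we can vary $s_a$ within the box until $\Pi G$ and $\Pi G'$ are independent. At the resulting point, the four vectors $P,\partial_{s_l}P,G,G'$ are independent.

Modulo $G$, the vectors $\Delta_i$, $\partial_{s_l}\Delta_i$ and $\partial_{s_a}\Delta_i$ equal $P$, $\partial_{s_l}P$ and $wG'$. They are therefore independent, so the differential of $U_i=\Delta_i/\|\Delta_i\|$ has rank at least two.

**Step 3: $U_i$ is not independent of $X_{-i}$.** Under independence, the law of $U_i$ would equal its conditional law at some value of $x_{-i}$. It would thus be carried by
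$$\Gamma=\{U_i(t,x_{-i}):t\in\mathbb R\},$$
which is a countable union of smooth arcs, possibly together with the origin.

By Step 2, there is a linear map $\Lambda:\mathbb R^4\to\mathbb R^2$ such that $\Lambda U_i$ is a submersion on some nonempty open set $O$. The set $\Lambda\Gamma$ has planar measure zero, so $U_i\notin\Gamma$ almost everywhere on $O$. Since $O$ has positive probability, this is a contradiction. Hence (c) implies (a).

Deleting a sink leaves a 4-variable model. Repeated testing therefore finds a causal order with at most $d^2$ tests. By the same induction and Lemma 1, every compatible order is a causal order of the true graph. The uniqueness in Lemma 1 then identifies the graph and the sources. ∎
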